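\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Rr}{\mathcal R}
\newcommand{\Hh}{\mathcal H}
\newcommand{\D}{\nabla}
\newcommand{\dd}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\title{The sharp density lower bound for a multiphase\\ optimal design problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study $\Lambda$-minimizers of the multiphase optimal design functional, which is the sum of the perimeter of a partition of $\Omega\subset\R^n$ and a Dirichlet energy with one conductivity for each chamber. We prove that a ball of radius $r\le 1/\Lambda$, contained in $\Omega$ and centred on the interface, carries perimeter at least $c(n)L^{2-n}r^{n-1}$, where $L\geq 1$ is an iterated logarithm of the rescaled Dirichlet energy in the ball. The constant depends neither on the number of chambers nor on the conductivities. For $n\ge3$, and any conductivities that are not all equal, we construct a volume-constrained minimizer in a box which attains this bound, up to a constant, on a sequence of balls approaching $\dd\Omega$. Its interface is locally but not globally Ahlfors-regular, and it satisfies no infiltration lemma that is uniform over the small balls contained in $\Omega$.
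\end{abstract}

\section{Introduction}

Density estimates are the first step in the regularity theory of minimal partitions. If a partition locally minimizes the area of its interfaces, then a ball of radius $r$ centred on them contains an area comparable to $r^{n-1}$, with dimensional constants (see \cite{Ma}). When the area competes with a bulk energy, the constants in the known estimates involve the data of the problem. It is natural to ask which of these data matter, and how much.

The model case is a mixture of two conductors with a perimeter penalization, studied by Ambrosio and Buttazzo \cite{AB} and by Lin \cite{Lin}. The volume constraint was treated in \cite{EF}, the size of the singular set in \cite{DF,FJ}, and uniform rectifiability in \cite{LL}. In the density lower bound of Fusco and Julin \cite[Proposition 4.4]{FJ}, the constant depends on the conductivities, on a subdomain $U\Subset\Omega$ and on the total Dirichlet energy. Esposito, Lamberti and Pisante \cite{ELP} extended the estimate to finitely many phases, and proposed an infiltration lemma as the next step. To our knowledge, the true dependence of the constant on the data has not been determined, even for two phases. In this paper we determine it.

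We first fix the notation. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set, and let $0<\alpha_1\le\dots\le\alpha_N$. Given a partition $\E=\{\E(i)\}_{i=1}^N$ of $\Omega$ into sets of finite perimeter and $u\in H^1(\Omega)$, we set
\[
\sigma=\sum_{i=1}^N\alpha_i\one_{\E(i)},\qquad P(\E;A)=\frac12\sum_{i=1}^NP(\E(i);A),\qquad
\F(\E,u;A)=\int_A\sigma|\D u|^2\,dx+P(\E;A).
\]
The \emph{interface} $\dd\E$ is the support in $\Omega$ of the measure $P(\E;\cdot)$. For $u_0\in H^1(\Omega)$ and positive numbers $d_i$ with sum $|\Omega|$, the constrained problem is
\begin{equation}\label{Pc}
\min\big\{\F(\E,u;\Omega)\,:\,|\E(i)|=d_i\text{ for all }i,\ u\in u_0+H^1_0(\Omega)\big\}.\tag{$P_c$}
\end{equation}
A pair $(\E,u)$ is a \emph{$\Lambda$-minimizer} in $\Omega$ if
\[
\F(\E,u;B)\le\F(\G,v;B)+\Lambda\sum_{i=1}^N|\G(i)\Delta\E(i)|
\]
whenever $B\subset\Omega$ is a ball, $\G(i)\Delta\E(i)\Subset B$ for all $i$, and $v-u\in H^1_0(B)$. We allow empty chambers. For competitors this makes no difference, since an empty chamber can be replaced by an arbitrarily small ball. By \cite[Theorem 2.1]{ELP}, every solution of \eqref{Pc} is a $\Lambda$-minimizer for some $\Lambda$. Finally, we put
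\[
M(x,r)=\frac1{r^{n-1}}\int_{B_r(x)}\sigma|\D u|^2\,dy,\qquad L(x,r)=\log\log\big(e^e+M(x,r)\big)\ge1 .
\]

\begin{Thm}\label{Main1}
Let $n\ge2$, let $(\E,u)$ be a $\Lambda$-minimizer in $\Omega$, and suppose that $x\in\dd\E$, $B_R(x)\subset\Omega$ and $\Lambda R\le1$. Then, for every $r\in(0,R]$,
\begin{gather}
\frac{c\,r^{n-1}}{L(x,R)^{n-2}}\le P(\E;B_r(x))\le \frac{r^{n-1}}{c},\label{per}\\
|B_r(x)\setminus\E(i)|\ge\frac{c'\,r^n}{L(x,R)^{n-1}}\qquad\text{for } i=1,\dots,N,\label{vol}
\end{gather}
where $c>0$ depends only on $n$, and $c'>0$ only on $n$ and $\alpha_N/\alpha_1$. If $r\le R(1+M(x,R))^{-2}$, both estimates hold with $L(x,R)$ replaced by $1$.
\end{Thm}

Thus $N$ and the conductivities play no role in the constant of \eqref{per}, and in the plane the energy plays none either. Estimate \eqref{vol} is an infiltration lemma for one chamber: if $\E(i)$ fills a ball up to a fraction much smaller than $L^{1-n}$, then the centre is not on the interface. For $n\geq3$ the iterated logarithm is necessary, and both exponents are exact.

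\begin{Thm}\label{Main2}
Let $n\ge3$, $N\ge2$ and $\alpha_1<\alpha_N$. There exist a rectangular box $\Omega$, volumes $d_i>0$, a datum $u_0\in H^1(\Omega)$ belonging to $C^{0,\gamma}(\overline\Omega)$ for all $\gamma<\frac12$, and a solution $(\E,u)$ of \eqref{Pc} with the following properties. The pair $(\E,u)$ is a $1$-minimizer, and there are a constant $C$ and balls $B_{\rho_k}(x_k)\Subset\Omega$, with $x_k\in\dd\E$ and $\rho_k\to0$, such that
\[
P(\E;B_{\rho_k}(x_k))\le\frac{C\rho_k^{\,n-1}}{\big(\log\log\frac1{\rho_k}\big)^{n-2}},\qquad
|B_{\rho_k}(x_k)\setminus\E(N)|\le\frac{C\rho_k^{\,n}}{\big(\log\log\frac1{\rho_k}\big)^{n-1}}.
\]
The points $x_k$ converge to a point of $\dd\Omega$, and $\dist(x_k,\dd\Omega)$ is comparable to $\rho_k$.
\end{Thm}

Since $u\in H^1(\Omega)$, we have $L(x_k,\rho_k)\le\log\log\frac1{\rho_k}+C$. Hence one fixed minimizer attains both lower bounds of Theorem \ref{Main1} up to constants. In particular, the local Ahlfors-regularity of \cite[Theorem 1.1]{ELP} does not hold with a constant independent of $U\Subset\Omega$, and the constant in \cite[Theorem 3.4]{ELP} cannot depend only on $n,N,\Lambda$ and the conductivities.

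Both theorems rest on one observation. Comparison with the worst conductor shows that $u$ is close to a harmonic function whose gradient is controlled outside the chambers of conductivity $\alpha_1$. Such a gradient can be large inside a tube of length $1$ and width $t$, but only if it grows along the tube to size about $\exp(e^{c/t})$. The tube has perimeter about $t^{n-2}$ and volume about $t^{n-1}$. In Section \ref{S2} we prove the growth estimate. It is related to Levinson's $\log\log$ theorem, and the use of propagation of smallness for such results goes back to Logunov and Papazov \cite{LP}, who adapted ideas of Carleman and Domar. In Section \ref{S3} we prove a version of the decay estimates \cite[Lemma 4.2]{FJ} and \cite[Proposition 3.3]{ELP} with dimensional constants, using truncation and compactness in the manner of De Giorgi, Carriero and Leaci \cite{DCL}. This yields Theorem \ref{Main1}. In Section \ref{S4} we build the datum of Theorem \ref{Main2} by Runge's method of pushing poles (see \cite{Ga}), and show that it forces thin tubes into a minimizer.

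\section{From minimizers to harmonic functions}\label{S2}

In Sections \ref{S2} and \ref{S3}, constants depend only on $n$ unless we say otherwise. If $(\E,u)$ is a $\Lambda$-minimizer in $B_r(x)$, then $\big((\E-x)/r,\ r^{-1/2}u(x+r\,\cdot)\big)$ is a $\Lambda r$-minimizer in $B_1$, with the same values of $M$ and $L$. We therefore work mostly with $1$-minimizers in $B_1$.

We use two standard facts on sets of finite perimeter (see \cite{AFP,Ma}). First, let $\G$ be a second partition and $Z=\bigcup_i\G(i)\Delta\E(i)$. For a.e.\ $\rho$, replacing $\E$ by $\G$ inside $B_\rho$ creates on $\dd B_\rho$ an interface of area $\Hh^{n-1}(Z\cap\dd B_\rho)$. So a $1$-minimizer in $B_1$ satisfies, for a.e.\ $\rho<1$ and all $v\in u+H^1_0(B_\rho)$,
\begin{equation}\label{cut}
\F(\E,u;B_\rho)\le\F(\G,v;B_\rho)+\Hh^{n-1}(Z\cap\dd B_\rho)+2|Z\cap B_\rho|.
\end{equation}
Taking $\G(i)=B_1$ and $v=u$, and averaging over $\rho\in(\tau,2\tau)$ with $\tau\le\frac12$, we find
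\begin{equation}\label{fill}
P(\E;B_\tau)\le(\alpha_i-\alpha_1)\int_{B_{2\tau}\setminus\E(i)}|\D u|^2\,dx+\frac2\tau\,|B_1\setminus\E(i)|.
\end{equation}

Second, we say that $\E(i)$ \emph{prevails} in $A$ if $|A\setminus\E(i)|\le|A|/2$. Let $A$ be a ball, a half-ball or a box of fixed shape. By the relative isoperimetric inequality,
\begin{equation}\label{iso}
|A\setminus\E(i)|\le CP(\E;A)^{\frac n{n-1}}\qquad\text{if $\E(i)$ prevails in $A$}.
\end{equation}
If no chamber prevails, the same inequality gives $|A|\le C\sum_iP(\E(i);A)^{\frac n{n-1}}\le CP(\E;A)^{\frac n{n-1}}$. Hence some chamber prevails as soon as $P(\E;A)\le c|A|^{\frac{n-1}n}$, whatever the value of $N$.

\begin{Lem}[Density upper bound]\label{upper}
Let $(\E,u)$ be a $1$-minimizer in $B_1$, and let $h\in u+H^1_0(B_1)$ be harmonic. Then, with $C_0=1+(n+2)|B_1|$,
\begin{gather}
P(\E;B_1)+\int_{B_1}(\sigma-\alpha_1)|\D u|^2\,dx+\alpha_1\int_{B_1}|\D(u-h)|^2\,dx\le C_0,\label{low}\\
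\int_{B_{1/4}}\sigma|\D u|^2\,dx\le2C_0+2\alpha_1\int_{B_{1/4}}|\D h|^2\,dx,\label{low2}\\
M(0,r)\le C\big(1+r^{1/2}M(0,1)\big)\qquad\text{for }0<r\le1.\label{morrey}
\end{gather}
\end{Lem}

\begin{proof}
Assign $B_\rho$ to the first chamber, replace $u$ by $h$ in $B_1$, and let $\rho\to1$. This gives $\F(\E,u;B_1)\le\alpha_1\int_{B_1}|\D h|^2+C_0$. Since $\int|\D u|^2=\int|\D h|^2+\int|\D(u-h)|^2$, we obtain \eqref{low}, and \eqref{low2} follows by writing $\sigma=(\sigma-\alpha_1)+\alpha_1$.

As $|\D h|^2$ is subharmonic, $\alpha_1\int_{B_{1/4}}|\D h|^2\le4^{-n}M(0,1)$. Thus \eqref{low2}, applied at scale $r$, gives $M(0,r/4)\le C+\frac12M(0,r)$. Iteration yields \eqref{morrey}.
\end{proof}

The next lemma is a known form of propagation of smallness. We include a short proof.

\begin{Lem}\label{small}
There are $\eta\in(0,|B_1|/2)$ and $C_1\ge1$ with the following property. Let $H:B_t(x)\to\R^n$ be harmonic with $|H|\le m$, and let $S$ be a measurable set such that $|S\cap B_t(x)|\le\eta t^n$ and $\int_{B_t(x)\setminus S}|H|^2\le1$. Then $|H(x)|^2\le C_1t^{-n/2}m$.
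\end{Lem}

\begin{proof}
Put $K=t^{-n/2}$. We may assume $m\ge K$, since otherwise $|H(x)|^2\le Km$. Taking a component and rescaling, we may also assume that $H$ is scalar and defined in $B_1$, with $x=0$, $|S|\le\eta$ and $\int_{B_1\setminus S}H^2\le K^2$.

Let $Q_k$ be the Taylor polynomial of $H$ of degree $k$ at $0$. By the interior derivative estimates, there is $\tau=\tau(n)\in(0,\frac12)$ such that $|H-Q_k|\le(8n)^{-2k}m$ in $B_\tau$ for all $k\ge0$. Take $\eta=|B_\tau|/4$. By Chebyshev's inequality, $|H|\le CK$ on a set $A\subset B_\tau$ with $|A|\ge|B_\tau|/2$. The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that $\sup_{B_\tau}|Q|\le(4n|B_\tau|/|A|)^k\sup_A|Q|$ for every polynomial $Q$ of degree at most $k$. Therefore
\[
|H(0)|=|Q_k(0)|\le C(8n)^kK+(8n)^{-k}m .
\]
It remains to choose $k$ with $(8n)^k\le\sqrt{m/K}<(8n)^{k+1}$.
\end{proof}

\begin{Prop}\label{loglog}
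There are $c_1,C>0$ with the following property. Let $L\ge1$, let $S\subset B_1$ be measurable, and let $H:B_1\to\R^n$ be harmonic with
\[
\int_{B_1}|H|^2\,dx\le\exp(e^L),\qquad\int_{B_1\setminus S}|H|^2\,dx\le1 .
\]
Assume one of the following conditions:
\begin{itemize}
\item[\emph{(i)}] $|S|\le c_1L^{1-n}$;
\item[\emph{(ii)}] $n\ge3$, $|S|\le|B_1|/2$ and $P(S;B_1)\le c_1L^{2-n}$.
\end{itemize}
Then $|H|\le C$ in $B_{1/4}$.
\end{Prop}

\begin{proof}
Set $m(\rho)=\max_{\dd B_\rho}|H|$. By the maximum principle $m$ is nondecreasing, and by the mean value property $m(3/4)\le C\exp(e^L)$. We can thus fix an integer $J$ with
\[
L\le J\le CL,\qquad\exp(2^J)>m(3/4).
\]
Divide $B_{3/4}\setminus B_{1/2}$ into $2J$ concentric annuli of width $2t$, where $t=1/(16J)$. Call an annulus \emph{good} if $|S\cap B_t(x)|\le\eta t^n$ for every $x$ on its middle sphere, and \emph{bad} otherwise.

\textbf{Step 1.} \emph{If $c_1$ is small, at least $J$ annuli are good.} In case (i), the number of bad annuli is at most $|S|/(\eta t^n)\le Cc_1J$.

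In case (ii), observe that $x\mapsto|S\cap B_t(x)|$ is continuous on the middle sphere, which is connected. So there are two kinds of bad annuli. In the first kind this function takes the value $\eta t^n$. By the relative isoperimetric inequality, $S$ then has perimeter at least $ct^{n-1}$ in the annulus. There are at most $Cc_1L^{2-n}t^{1-n}\le Cc_1J$ such annuli. In the second kind the function exceeds $\eta t^n$ everywhere. Using $ct^{1-n}$ disjoint balls, we see that $S$ has volume at least $ct$ in the annulus. There are at most $C|S|/t\le Cc_1^{n/(n-1)}J$ such annuli. The claim follows.

\textbf{Step 2.} \emph{A polynomial bound.} Let $\mu=t^{n/2}m/C_1\le m$. If $\rho$ is the middle radius of a good annulus, Lemma \ref{small} gives $\mu(\rho+t)\ge\mu(\rho)^2$. Since $\mu$ is nondecreasing, $\mu(1/2)\ge e$ would imply $\mu(3/4)\ge\exp(2^J)$, contrary to the choice of $J$. Hence $m(1/2)\le CL^{n/2}$.

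\textbf{Step 3.} \emph{A uniform bound.} In both cases $|S|\le CL^{-n/2}$. In case (i) this holds because $n-1\ge\frac n2$. In case (ii) it follows from the isoperimetric inequality, because $\frac{n(n-2)}{n-1}\ge\frac n2$ for $n\ge3$. By the mean value property,
\[
\sup_{B_{1/4}}|H|\le C\int_{B_{1/2}}|H|\,dx\le C\big(1+|S|\,m(1/2)\big)\le C.\qedhere
\]
\end{proof}

We now apply this to minimizers. Nothing limits the Dirichlet energy in a ball filled by the worst conductor, so we weight the energy by
\[
\delta_i=1-\frac{\alpha_1}{\alpha_i}\in[0,1).
\]

\begin{Prop}\label{energy}
There are $c_2,C>0$ with the following property. Let $(\E,u)$ be a $1$-minimizer in $B_1$, and $L=L(0,1)$. Assume that, for some $i$, one of the following conditions holds:
\begin{itemize}
\item[\emph{(i)}] $|B_1\setminus\E(i)|\le c_2L^{1-n}$;
\item[\emph{(ii)}] $\E(i)$ prevails in $B_1$ and $P(\E;B_1)\le c_2L^{2-n}$.
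\end{itemize}
Then $\delta_i\int_{B_{1/4}}\sigma|\D u|^2\,dx\le C$.
\end{Prop}

\begin{proof}
Let $S=B_1\setminus\E(i)$, and let $h$ be as in Lemma \ref{upper}. Since $\delta_i\alpha_1\le\alpha_i-\alpha_1$, estimate \eqref{low} gives
\[
\delta_i\alpha_1\int_{B_1\setminus S}|\D h|^2\le2(\alpha_i-\alpha_1)\int_{B_1\setminus S}|\D u|^2+2\alpha_1\int_{B_1}|\D(u-h)|^2\le2C_0 .
\]
Moreover $\alpha_1\int_{B_1}|\D h|^2\le M(0,1)\le\exp(e^L)$. In case (i), and in case (ii) with $n\ge3$, Proposition \ref{loglog} applies to $H=\big(\frac{\delta_i\alpha_1}{2C_0}\big)^{1/2}\D h$. The result then follows from \eqref{low2}.

Consider case (ii) with $n=2$. By slicing in polar coordinates, the radii $\rho\in(\frac12,1)$ with $\Hh^1(S\cap\dd B_\rho)>0$ form a set of measure at most $P(S;B_1)+|S|$. This is less than $\frac14$ for $c_2$ small. By \eqref{low}, there is a set of positive measure of radii $\rho\in(\frac12,1)$ such that
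\[
\Hh^1(S\cap\dd B_\rho)=0,\qquad(\alpha_i-\alpha_1)\int_{\dd B_\rho}|\D u|^2\,d\Hh^1\le C .
\]
Apply \eqref{cut} at such a radius, with $\G(i)=B_1$ and $v$ harmonic in $B_\rho$. Since $\int_{B_\rho}|\D v|^2\le\rho\int_{\dd B_\rho}|\D u|^2$, we get $\F(\E,u;B_\rho)\le\alpha_i\int_{\dd B_\rho}|\D u|^2+C$. We conclude by multiplying by $\delta_i$.
\end{proof}

\section{Energy decay estimates}\label{S3}

The decay estimates in \cite{ELP,FJ} use the higher integrability of $\D u$, which degenerates as $\alpha_N/\alpha_1\to\infty$. We avoid it by assigning to the worst conductor the region where $u$ is not under control.

\begin{Lem}\label{decay}
For every $\tau\in(0,\frac12)$ there is $\e_1=\e_1(n,\tau)>0$ such that every $1$-minimizer in $B_1$ with $P(\E;B_1)\le\e_1$ satisfies
\[
\F(\E,u;B_\tau)\le2\tau^n\F(\E,u;B_1).
\]
\end{Lem}

\begin{proof}
Suppose the conclusion fails along a sequence of $1$-minimizers with $p:=P(\E;B_1)\to0$. The number of chambers and the conductivities may vary along the sequence, whose index we omit. We have $p>0$, since otherwise $\sigma$ is constant and $u$ is harmonic.

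Let $E=\E(i)$ be a prevailing chamber, so that $|B_1\setminus E|\le Cp^{n/(n-1)}$. Multiplying $u$ by $\sqrt{\alpha_i}$ and dividing all the conductivities by $\alpha_i$, we may assume $\alpha_1\le\alpha_i=1$. We may also assume that $0$ is a median of $u$ in $B_1$. Put
\[
F=\F(\E,u;B_1)\ge p,\qquad w=\frac u{\sqrt F},\qquad q=\frac{2n}{n-1}.
\]
Then $\int_{B_1}\sigma|\D w|^2\le1$. Along a subsequence, the measures $\F(\E,u;\cdot)/F$ converge weakly$^*$ in $B_1$ to a measure $\mu$, with $\mu(B_1)\le1$ and $\mu(\overline B_\tau)\ge2\tau^n$.

\textbf{Step 1.} \emph{Compactness.} Let $\lambda=p^{-1/2}$ and $z=\one_E\max\{-\lambda,\min\{w,\lambda\}\}$. Then $z\in BV(B_1)$ and $Dz=g\,dx+\nu$, where
\[
g=\one_{E\cap\{|w|<\lambda\}}\D w,\qquad\|g\|_{L^2}\le1,\qquad|\nu|(B_1)\le\lambda P(E;B_1)\le2p^{1/2}.
\]
Similarly, the functions $(z^\pm)^2$ have total variation at most $2\|z\|_{L^2}+\lambda^2P(E;B_1)\le2\|z\|_{L^2}+2$. Each of them vanishes on at least half of $B_1$. The Sobolev--Poincar\'e inequality in $BV$ gives $\|z\|_{L^q}^2\le C(\|z\|_{L^2}+1)$, and hence $\|z\|_{L^q}\le C$.

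Since $q>2$, a subsequence of $z$ converges in $L^2(B_1)$ to some $z_\infty$. As $|\nu|(B_1)\to0$, we have $z_\infty\in H^1(B_1)$ and $g\rightharpoonup\D z_\infty$ in $L^2$. By lower semicontinuity, $\mu\ge|\D z_\infty|^2\,dx$.

\textbf{Step 2.} \emph{The exceptional set.} The set $E\cap\{|w|>\lambda/2\}=\{|z|>\lambda/2\}$ has measure at most $C\lambda^{-q}=Cp^{n/(n-1)}$. Let $E^{(1)}$ be the set of points of $B_1$ at which $E$ has density one. By the coarea formula and H\"older's inequality, there is $\theta\in(\lambda/2,\lambda)$ such that $\{|w|>\theta\}$ has finite perimeter and
\[
P\big(\{|w|>\theta\};E^{(1)}\big)\le\frac C\lambda\,p^{\frac n{2(n-1)}}=o(p).
\]
Set $S=(B_1\setminus E)\cup\{|w|>\theta\}$. By the formula for the perimeter of a union \cite[Theorem 16.3]{Ma},
\begin{equation}\label{exc}
|S|=o(p),\qquad P(S;A)\le2P(\E;A)+o(p)\quad\text{for all Borel sets }A\subset B_1 .
\end{equation}
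The function $\tilde\sigma=\one_{B_1\setminus S}+\alpha_1\one_S$ satisfies $\tilde\sigma\le\min\{\sigma,1\}$. We claim that
\begin{equation}\label{conv}
\int_{B_1}\tilde\sigma|w-z_\infty|^2\,dx\to0 .
\end{equation}
Indeed, $w=z$ outside $S$, and $\int_Sz_\infty^2\to0$. Furthermore, the H\"older and Sobolev--Poincar\'e inequalities give
\[
\alpha_1\int_Sw^2\le\alpha_1|S|^{1/n}\|w\|_{L^q}^2\le C|S|^{1/n}\alpha_1\int_{B_1}|\D w|^2\le C|S|^{1/n}\to0.
\]

\textbf{Step 3.} \emph{Comparison.} Fix $s\in(0,1)$ with $\mu(\dd B_s)=0$, and a small $\kappa>0$. Let $A=\overline B_{s+2\kappa}\setminus B_{s-\kappa}$. Let $\phi\in H^1(B_1)$ be harmonic in $B_s$ and equal to $z_\infty$ outside $B_s$. Take $\zeta\in C^1_c(B_{s+\kappa};[0,1])$ with $\zeta=1$ in $B_s$, and set
\[
v=\sqrt F\,\big(\zeta\phi+(1-\zeta)w\big).
\]
For $\rho_1\in(s-\kappa,s)$, let $\G$ assign $S\setminus B_{\rho_1}$ to chamber $1$ and the rest of $B_1$ to chamber $i$. This partition differs from $\E$ only inside $S$. Its conductivity is at most $1$ everywhere, and equals $\tilde\sigma$ outside $B_s$. By \eqref{exc}, we can choose first $\rho_1$ and then $\rho_2\in(s+\kappa,s+2\kappa)$ so that \eqref{cut} holds at $\rho_2$ and
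\[
P(\G;B_{\rho_2})\le2P(\E;A)+o(p),\qquad\Hh^{n-1}(S\cap\dd B_{\rho_2})=o(p).
\]
Dividing \eqref{cut} by $F\ge p$, we obtain
\[
\frac{\F(\E,u;B_s)}F\le\int_{B_s}|\D\phi|^2+3\,\frac{\F(\E,u;A)}F+3\int_A|\D z_\infty|^2+3\|\D\zeta\|_\infty^2\int_{B_1}\tilde\sigma|w-z_\infty|^2+o(1).
\]
By \eqref{conv}, this gives in the limit $\mu(B_s)\le\int_{B_s}|\D\phi|^2+6\mu(A)$. Letting $\kappa\to0$, we find
\[
\mu(B_s)\le\int_{B_s}|\D\phi|^2\le\int_{B_s}|\D z_\infty|^2\le\mu(B_s).
\]
Since $s$ can be taken arbitrarily close to $1$, the function $z_\infty$ is harmonic and $\mu=|\D z_\infty|^2\,dx$ in $B_1$. Then $\mu(\overline B_\tau)\le\tau^n\mu(B_1)\le\tau^n$, a contradiction.
\end{proof}

\begin{Prop}\label{elim}
For every $K>0$ there is $\e_2=\e_2(n,K)>0$ with the following property. If $(\E,u)$ is a $1$-minimizer in $B_1$, the chamber $\E(i)$ prevails in $B_1$, and
\[
\delta_i\int_{B_1}\sigma|\D u|^2\,dx\le K,\qquad P(\E;B_1)\le\e_2,
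\]
then $\dd\E\cap B_{1/2}=\emptyset$.
\end{Prop}

\begin{proof}
Write $G(A)=P(\E;A)+\delta_i\int_A\sigma|\D u|^2$, so that $\delta_i\F\le G\le\F$.

\textbf{Step 1.} \emph{Decay of $G$.} We claim that for each $\tau\in(0,\frac14)$ there is $\e(\tau)=\e(n,\tau)>0$ such that, if $\E(i)$ prevails in $B_1$ and $P(\E;B_1)\le\e(\tau)$, then
\begin{equation}\label{Gdecay}
\E(i)\text{ prevails in }B_\tau,\qquad G(B_\tau)\le C_2\tau^nG(B_1),
\end{equation}
with $C_2=C_2(n)$. The first assertion follows from \eqref{iso}. If $\delta_i\ge\frac12$, the second follows from Lemma \ref{decay}. If $\delta_i<\frac12$, then $\alpha_i-\alpha_1\le2\delta_i\sigma$. Hence \eqref{fill}, \eqref{iso} and Lemma \ref{decay} give, for $\e(\tau)$ small,
\[
G(B_\tau)\le3\delta_i\F(\E,u;B_{2\tau})+\tau^nP(\E;B_1)\le(6\cdot2^n+1)\tau^nG(B_1).
\]

\textbf{Step 2.} \emph{Iteration.} Fix $x\in B_{1/2}$ and set $g(\rho)=\rho^{1-n}G(B_\rho(x))$. If $\e_2$ is small, then $\E(i)$ prevails in $B_{1/2}(x)$ and $g(\frac12)\le2^{n-1}(K+1)$. Choose $\tau,\tau'\in(0,\frac14)$ with
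\[
C_2\tau\le\tfrac12,\qquad 2^{n-1}(K+1)C_2\tau'\le\e(\tau),
\]
and require $2^{n-1}\e_2\le\e(\tau')$. We apply the rescaled form of \eqref{Gdecay} once with $\tau'$, and then repeatedly with $\tau$. This yields $g(\tau^j\tau'/2)\le2^{-j}\e(\tau)$ for all $j\geq0$. Thus $x$ is not in the reduced boundary of any chamber. Consequently $P(\E;B_{1/2})=0$.
\end{proof}

\begin{Thm}[Density lower bound]\label{lower}
Let $(\E,u)$ be a $1$-minimizer in $B_1$ with $0\in\dd\E$, and let $L=L(0,1)$. Then $P(\E;B_1)\ge c(n)L^{2-n}$, and $|B_1\setminus\E(i)|\ge c'(n,\alpha_N/\alpha_1)L^{1-n}$ for every $i$.
\end{Thm}

\begin{proof}
Suppose $P(\E;B_1)<cL^{2-n}\le c$. If $c$ is small, some chamber $\E(i)$ prevails in $B_1$, and by \eqref{iso} also in $B_{1/4}$. Proposition \ref{energy} gives $\delta_i\int_{B_{1/4}}\sigma|\D u|^2\le C$. For $c$ smaller still, Proposition \ref{elim} applied in $B_{1/4}$ contradicts $0\in\dd\E$.

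Next, suppose that $S=B_1\setminus\E(i)$ satisfies $|S|<c'L^{1-n}\le c'$, with $c'\le c_2$. Again $\delta_i\int_{B_{1/4}}\sigma|\D u|^2\le C$, and therefore $(\alpha_i-\alpha_1)\int_{B_{1/4}}|\D u|^2\le C\alpha_N/\alpha_1$. Since $\operatorname{div}(\sigma\D u)=0$, Meyers' theorem \cite{Me} gives $\|\D u\|_{L^{2\theta}(B_{1/8})}\le C'\|\D u\|_{L^2(B_{1/4})}$, where $\theta>1$ and $C'$ depend only on $n$ and $\alpha_N/\alpha_1$. By \eqref{fill} and H\"older's inequality,
\[
P(\E;B_{1/16})\le C(n,\alpha_N/\alpha_1)\,|S|^{1-1/\theta}.
\]
For $c'$ small, Proposition \ref{elim} applied in $B_{1/16}$ again contradicts $0\in\dd\E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main1}]
By scaling, \eqref{low} and Theorem \ref{lower} give \eqref{per} and \eqref{vol} with $L(x,r)$ in place of $L(x,R)$. By \eqref{morrey}, $M(x,r)\le C\big(1+(r/R)^{1/2}M(x,R)\big)$. Hence $L(x,r)\le CL(x,R)$ for all $r\le R$, and $L(x,r)\le C$ when $r\le R(1+M(x,R))^{-2}$.
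\end{proof}

\section{Optimality of the density estimates}\label{S4}

In this section $n\ge3$ and $\beta:=\alpha_N-\alpha_1>0$. Constants may now depend on $n$, $N$ and the conductivities. We begin with a harmonic function whose energy is bounded outside a tube and large near one end of it.

\begin{Lem}\label{poles}
Let $J\ge1$ be an integer and let $\Sigma$ be the segment from $0$ to $-Je_n$. There is a function $f_J$, harmonic in $\R^n\setminus\{-Je_n\}$, such that
\begin{gather}
\|\D f_J\|_{L^2(\{\dist(\cdot,\Sigma)\ge8\})}\le2,\qquad\|\D f_J\|_{L^2(B_8\cap\{x_n>0\})}\ge2^J-2,\label{f1}\\
\|\D f_J\|_{L^2(\R^n\setminus B_2(-Je_n))}+\sup_{\R^n\setminus B_2(-Je_n)}\big(|f_J|+|\D f_J|\big)\le\exp(C3^J).\label{f2}
\end{gather}
\end{Lem}

\begin{proof}
Write $\|g\|_{a,\rho}=\|\D g\|_{L^2(\R^n\setminus B_\rho(a))}$. Suppose $g$ is harmonic outside a compact subset of $B_2(a)$ and vanishes at infinity. For $|x-a|\ge2$ it has an expansion $g=\sum_{l\ge0}|x-a|^{2-n-l}Y_l$ in spherical harmonics. By orthogonality, $\|g\|_{a,\rho}^2=\sum_lb_l\rho^{2-n-2l}$ for $\rho\ge2$, with $b_l\ge0$. The partial sum $g^{(m)}$ over $l\le m$ is harmonic in $\R^n\setminus\{a\}$ and satisfies
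\begin{equation}\label{trunc}
\|g-g^{(m)}\|_{a,4}\le2^{-m}\|g\|_{a,2},\qquad\|g^{(m)}\|_{a,1}\le2^{m+n}\|g\|_{a,2}.
\end{equation}

Let $a_j=-je_n$. Let $g_0$ be a multiple of $|x|^{2-n-2J}\operatorname{Re}(x_1+\mathrm ix_2)^J$ with $\|g_0\|_{0,8}=1$. Given $g_j$, harmonic off $a_j$ and vanishing at infinity, put $A_j=\max\{1,\|g_j\|_{a_j,1}\}$ and choose $m$ with $2^{j+1}A_j\le2^m<2^{j+2}A_j$. Define $g_{j+1}=g_j^{(m)}$, where the expansion is taken about $a_{j+1}$. Since $B_1(a_j)\subset B_2(a_{j+1})$, estimate \eqref{trunc} gives
\[
\|g_{j+1}-g_j\|_{a_{j+1},4}\le2^{-j-1},\qquad A_{j+1}\le2^{n+j+2}A_j^2 .
\]
We set $f_J=g_J$. As $\log A_0\le CJ$, the recursion gives $\log A_J\le CJ2^J\le C3^J$. The Sobolev inequality outside a ball and interior estimates now yield \eqref{f2}.

Moreover, $\D(f_J-g_0)$ has $L^2$ norm at most $1$ on $\{\dist(\cdot,\Sigma)\ge4\}$. This proves the first bound in \eqref{f1}. That set contains $(B_8\setminus B_4)\cap\{x_n>0\}$. Since $g_0$ is even in $x_n$, its Dirichlet integral on this half-annulus is $\frac12(2^{n-2+2J}-1)\ge(2^J-1)^2$. This proves the second bound.
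\end{proof}

We place one copy of $f_J$ at each small dyadic scale. For $k\ge k_0$, with $k_0$ large, set
\[
r_k=2^{-k},\qquad J_k=\big\lfloor\tfrac12\log k\big\rfloor,\qquad s_k=\frac{2r_k}{J_k},\qquad y_k=r_k(e_1+e_n),\qquad
h_k(x)=s_k^{1/2}f_{J_k}\Big(\frac{x-y_k}{s_k}\Big).
\]
Let $\Sigma_k$ be the segment from $y_k$ to the pole $r_k(e_1-e_n)$ of $h_k$, and let $T_k$ be its open $8s_k$-neighbourhood. We take $k_0$ so large that $8s_k\le r_k/8$. Then $T_k\subset B_{2r_k}\cap\{|x_1-r_k|<r_k/8\}$, and
\begin{equation}\label{hk}
\int_{\R^n\setminus T_k}|\D h_k|^2\le4s_k^{n-1},\qquad\int_{B_{8s_k}(y_k)}|\D h_k|^2\ge(2^{J_k}-2)^2s_k^{n-1}.
\end{equation}

Let $\ell$ be a large integer and $\Omega=(0,4\ell)\times(-2,2)^{n-2}\times(0,2)$. We cut $\Omega$ into the $\ell$ congruent cells $Q_j=\Omega\cap\{4j-4<x_1<4j\}$, and let $o_j=(4j-2)e_1$ be the centre of the bottom face of $Q_j$. Define
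\[
u_0=h=\sum_{j=1}^\ell\sum_{k\ge k_0}h_k(\cdot-o_j),\qquad T=\Omega\cap\bigcup_{j=1}^\ell\bigcup_{k\ge k_0}(o_j+T_k).
\]
We have $3^{J_k}=o(k)$, and the pole of $h_k$ is at distance $r_k\ge2s_k$ from $\{x_n\ge0\}$. In this half-space, \eqref{f2} gives
\[
|h_k|\le r_k^{1/2}e^{o(k)},\qquad|\D h_k|\le r_k^{-1/2}e^{o(k)},\qquad\|\D h_k\|_{L^2}\le r_k^{(n-1)/2}e^{o(k)}.
\]
So the series converges in $H^1(\Omega)$ and in $C^{0,\gamma}(\overline\Omega)$ for all $\gamma<\frac12$, and $h$ is harmonic in $\Omega$.

By the direct method there is a minimizer $(\E,u)$ of
\begin{equation}\label{pen}
\F(\E,u;\Omega)+\sum_{i=1}^N\Big||\E(i)|-\frac{|\Omega|}N\Big|
\end{equation}
among all partitions of $\Omega$ and all $u\in h+H^1_0(\Omega)$. It is a $1$-minimizer. Provided all its chambers have positive measure, it also solves \eqref{Pc} with $d_i=|\E(i)|$.

Put $v=u-h$. Since $h$ is harmonic, $\F(\E,u;\Omega)=\alpha_1\int_\Omega|\D h|^2+\Rr(\E,v;\Omega)$, where
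\[
\Rr(\E,v;A)=P(\E;A)+\int_A\Big(\alpha_1|\D v|^2+(\sigma-\alpha_1)|\D(v+h)|^2\Big)\,dx .
\]
Consequently, for every partition $\G$ of $\Omega$ and every $w\in H^1_0(\Omega)$,
\begin{equation}\label{Rmin}
\Rr(\E,v;\Omega)\le\Rr(\G,w;\Omega)+\sum_{i=1}^N|\G(i)\Delta\E(i)|.
\end{equation}
The reduced energy $\Rr$ does not count the large values of $\D h$ inside the first chamber. We show that it decays, up to an error determined by $T$ and by the values of $\D h$ outside $T$. Write $\Omega_r(x)=\Omega\cap B_r(x)$ and
\[
\Psi(x,r)=\frac{\Rr(\E,v;\Omega_r(x))}{r^{n-1}},\qquad
\xi(x,r)=\frac1{r^{n-1}}\Big(P(T;\Omega_r(x))+\frac{|T\cap\Omega_r(x)|}r+\int_{\Omega_r(x)\setminus T}|\D h|^2\Big).
\]

\begin{Lem}\label{Rdecay}
There are $\tau,\e\in(0,\frac14)$ and $C_3\ge1$, depending only on $n,\alpha_1,\alpha_N$, with the following property. Let $r\le1$, and assume that either $B_r(x)\subset\Omega$ or $x\in\{o_1,\dots,o_\ell\}$. If $\E(N)$ prevails in $\Omega_r(x)$, $\Psi(x,r)\le\e$ and $\xi(x,r)\le\e$, then $\E(N)$ prevails in $\Omega_{\tau r}(x)$ and
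\begin{equation}\label{rec}
\Psi(x,\tau r)\le\tfrac12\Psi(x,r)+C_3\,\xi(x,r).
\end{equation}
In particular, if in addition $\xi(x,\rho)\le\e/(2C_3)$ for all $\rho\le r$, the lemma applies at every radius $\tau^jr$, $j\geq 0$.
\end{Lem}

\begin{proof}
Rescale so that $x=0$ and $r=1$, and write $\Psi=\Psi(0,1)$, $\xi=\xi(0,1)$ and $\Omega_\rho=\Omega_\rho(0)$. If $\Omega_1$ is a half-ball, extend $v$ to $B_1$ by odd reflection. Let $Z=(\Omega_1\setminus\E(N))\cup(\Omega_1\cap T)$. By \eqref{iso},
\begin{equation}\label{Z}
|Z|\le C\Psi^{\frac n{n-1}}+\xi\le C\e .
\end{equation}
Choose $\rho\in(\frac12,1)$ at which partitions can be glued as in \eqref{cut}, and such that $v|_{\dd B_\rho}\in H^1(\dd B_\rho)$,
\[
\int_{\dd B_\rho}|\D v|^2\,d\Hh^{n-1}\le C\Psi,\qquad\Hh^{n-1}(Z\cap\dd B_\rho)\le C|Z| .
\]
Let $w\in v+H^1_0(B_\rho)$ be harmonic. In the half-ball case $w$ is odd, so in both cases $\varphi=v-w$ belongs to $H^1_0(\Omega_\rho)$.

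Expanding in spherical harmonics, we get $\int_{\dd B_t}|\D w|^2\le2\int_{\dd B_\rho}|\D v|^2$ for $t<\rho$. Also $|\D w|^2\le C\kappa^{-n}\Psi$ in $B_{\rho-\kappa}$. With $\kappa=\e^{1/(n+1)}$, which we may assume less than $\frac14$, this gives
\begin{equation}\label{equi}
\int_{Z\cap B_\rho}|\D w|^2\le C(\kappa+\kappa^{-n}|Z|)\Psi\le C\kappa\Psi .
\end{equation}

We test \eqref{Rmin} with the pair that equals $(\E,v)$ outside $\Omega_\rho$ and is defined in $\Omega_\rho$ as follows: the function is $w$, the set $T$ goes to chamber $1$, and the rest goes to chamber $N$. The partition changes only inside $Z$. Set
\[
A=\Omega_\rho\setminus Z,\qquad I=P(\E;\Omega_\rho)+\int_{Z\cap B_\rho}(\sigma-\alpha_1)|\D(v+h)|^2 .
\]
Since $\int_{\Omega_\rho}\D w\cdot\D\varphi=0$, we obtain
\[
I+\alpha_1\int_{\Omega_\rho}|\D\varphi|^2+\beta\int_A\big(|\D(v+h)|^2-|\D(w+h)|^2\big)\le\beta\int_{(Z\cap B_\rho)\setminus T}|\D(w+h)|^2+P(T;\Omega_\rho)+C|Z| .
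\]
By convexity and the same orthogonality, the integral over $A$ is at least
\[
2\int_A\D(w+h)\cdot\D\varphi=2\int_A\D h\cdot\D\varphi-2\int_{Z\cap B_\rho}\D w\cdot\D\varphi .
\]
As $A\cap T=\emptyset$, Young's inequality together with \eqref{Z} and \eqref{equi} gives
\[
I+\frac{\alpha_1}2\int_{\Omega_\rho}|\D\varphi|^2\le C\kappa\Psi+C\xi .
\]
Finally $\int_{B_\tau}|\D w|^2\le C\tau^n\Psi$, and therefore
\[
\Rr(\E,v;\Omega_\tau)\le I+C\int_{\Omega_\tau}\big(|\D w|^2+|\D\varphi|^2\big)+C\int_A|\D h|^2\le C(\tau^n+\kappa)\Psi+C\xi .
\]
Choosing first $\tau$ and then $\e$ small, we get \eqref{rec}. By \eqref{Z}, $\E(N)$ prevails in $\Omega_\tau$ if $\e$ is small enough. The last assertion follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main2}]
We will choose $\ell$ first, and then $k_0$ depending on $\ell$.

\textbf{Step 1.} \emph{A cell almost filled by $\E(N)$.} By \eqref{hk}, for $k_0$ large we have $P(T;\Omega)+|T|+\int_{\Omega\setminus T}|\D h|^2\le1$. Test \eqref{pen} with the function $h$ and the partition into $N$ equal slabs orthogonal to $e_1$, modified by moving $T$ to the first chamber. This gives
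\[
\Rr(\E,v;\Omega)+\sum_{i=1}^N\Big||\E(i)|-\frac{|\Omega|}N\Big|\le C,
\]
with $C$ independent of $\ell$ and $k_0$. For $\ell$ large, every chamber thus has measure at least $|\Omega|/(2N)$. In particular $(\E,u)$ solves \eqref{Pc}.

All but $C\ell^{1/2}$ cells satisfy $\Rr(\E,v;Q_j)\le\ell^{-1/2}$. By \eqref{iso}, each of these cells is filled by one chamber up to a set of measure $C\ell^{-1/2}$. If that chamber were never $\E(N)$, we would have $|\E(N)|\le C\ell^{1/2}$, which is false for large $\ell$. We can therefore fix $\ell$ so that, for every large $k_0$, there is an index $j$ with $\Psi(o_j,1)\le\e$ and $\E(N)$ prevailing in $\Omega_1(o_j)$. We translate the coordinates so that $o_j=0$.

\textbf{Step 2.} \emph{Decay at the origin.} Let $m\ge0$ be an integer and $r=2^{-m}$. The tube $T_k$ can meet $B_r$ only if $k\ge m$, and then
\[
r^{1-n}\big(P(T_k)+|T_k|/r\big)\le C2^{-(k-m)}J_k^{2-n}.
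\]
Moreover, for all $k\ge k_0$,
\begin{equation}\label{term}
r^{\frac{1-n}2}\|\D h_k\|_{L^2(B_r\setminus T_k)}\le C2^{-|k-m|/2}J_k^{\frac{1-n}2}.
\end{equation}
For $k\ge m$ this follows directly from \eqref{hk}. For $k<m$ we also use that $|\D h_k|^2$ is subharmonic in $B_{r_k/2}$, a ball that contains $B_r$ and is disjoint from $T_k$. In the same way, the terms of $h$ attached to the other cells have total gradient at most $C\ell r_{k_0}$ in $B_1$. Summing and using the Cauchy--Schwarz inequality, we get
\[
\xi(0,2^{-m})\le C\Theta_m,\qquad\Theta_m:=\sum_{k\ge k_0}2^{-|k-m|/2}J_k^{2-n}+\ell^2r_{k_0}^22^{-m}.
\]
The same bound holds for radii between $2^{-m-1}$ and $2^{-m}$, with a larger constant.

Since $\sup_m\Theta_m\to0$ as $k_0\to\infty$, we can fix $k_0$ so that $\xi(0,r)\le\e/(2C_3)$ for all $r\le1$. Then Lemma \ref{Rdecay} applies at all the radii $\tau^i$. Splitting the sum at $k=m/2$ shows that $\Theta_m=O((\log m)^{2-n})$ as $m\to\infty$. Iterating \eqref{rec}, we find $\Psi(0,\tau^i)=O((\log i)^{2-n})$. Together with \eqref{iso}, this gives, as $k\to\infty$,
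\begin{equation}\label{origin}
\Rr(\E,v;\Omega_{2r_k}(0))\le Cr_k^{n-1}J_k^{2-n},\qquad|\Omega_{2r_k}(0)\setminus\E(N)|=o(r_k^n).
\end{equation}

\textbf{Step 3.} \emph{Near $y_k$, the other chambers are confined to a tube.} The ball $B_{r_k/4}(y_k)$ lies in $\Omega_{2r_k}(0)$ and meets no tube other than $T_k$. By \eqref{term} and the bound for the other cells, the Dirichlet integral of $h-h_k$ on this ball is at most $C\Theta_{k-1}r_k^{n-1}$. Hence
\begin{equation}\label{rest}
\sup_{B_{r_k/8}(y_k)}|\D(h-h_k)|^2=o(1/r_k).
\end{equation}
Let $K\ge16$. Consider $x\in B_{r_k/16}(y_k)$ with $d:=\dist(x,\Sigma_k)\ge Ks_k$, and a radius $r\le r_k/16$. If $r\ge d/2$, then
\[
P(T_k;B_r(x))+\frac{|T_k\cap B_r(x)|}r+\int_{B_r(x)\setminus T_k}|\D h_k|^2\le Crs_k^{n-2}\le CK^{2-n}r^{n-1}.
\]
If $r<d/2$, we use that $B_{d/2}(x)$ is disjoint from $T_k$. Subharmonicity and \eqref{hk} give
\[
\int_{B_r(x)}|\D h_k|^2\le4(2r/d)^ns_k^{n-1}\le CK^{1-n}r^{n-1}.
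\]
In view of \eqref{rest}, $\xi(x,r)\le CK^{2-n}+o(1)$ as $k\to\infty$, uniformly in such $x$ and $r$. Since $n\ge3$, we can fix $K$ so that this is at most $\e/(2C_3)$ for large $k$.

By \eqref{origin}, for large $k$ we also have $\Psi(x,r_k/16)\le\e$, and $\E(N)$ prevails in $B_{r_k/16}(x)$. Lemma \ref{Rdecay} shows that $\E(N)$ prevails in arbitrarily small balls centred at $x$. By the Lebesgue density theorem, up to a null set,
\begin{equation}\label{conf}
B_{r_k/16}(y_k)\setminus\E(N)\subset\{\dist(\cdot,\Sigma_k)<Ks_k\}.
\end{equation}

\textbf{Step 4.} \emph{The interface reaches the end of the tube.} Suppose that $B=B_{8s_k}(y_k)$ is contained in $\E(N)$ up to a null set. Writing $h_k=(v+h)-v-(h-h_k)$ and using $\beta>0$, \eqref{origin} and \eqref{rest}, we get
\[
\int_B|\D h_k|^2\le C\,\Rr(\E,v;B)+Cr_k^{n-1}\le Cr_k^{n-1}\le CJ_k^{n-1}s_k^{n-1}.
\]
For large $k$ this contradicts \eqref{hk}. Together with \eqref{conf}, this shows that both $\E(N)$ and its complement have positive measure in $B_{2Ks_k}(y_k)$. This ball therefore contains a point $x_k\in\dd\E$.

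Let $\rho_k=r_k/32$. For large $k$ we have $B_{\rho_k}(x_k)\subset B_{r_k/16}(y_k)$, so \eqref{origin} and \eqref{conf} give
\[
P(\E;B_{\rho_k}(x_k))\le C\rho_k^{n-1}J_k^{2-n},\qquad|B_{\rho_k}(x_k)\setminus\E(N)|\le Cr_ks_k^{n-1}\le C\rho_k^nJ_k^{1-n}.
\]
Finally, $x_k\to0\in\dd\Omega$, $\dist(x_k,\dd\Omega)/r_k\to1$ and $J_k/\log\log\frac1{\rho_k}\to\frac12$. This completes the proof.
\end{proof}

\subsection{Conclusion}

By \eqref{per}, the measure $P(\E;\cdot)$ has positive lower density at every point of $\dd\E$. As in \cite{ELP,FJ}, it therefore coincides with the restriction of $\Hh^{n-1}$ to $\dd\E$. For a fixed solution of \eqref{Pc}, consider the best Ahlfors constant over the balls of radius at most $d$ whose centres lie on $\dd\E$ at distance at least $d$ from $\dd\Omega$. Theorem \ref{Main1} bounds it by a multiple of $(\log\log\frac1d)^{n-2}$ as $d\to0$. For $n\ge3$, the minimizer constructed above has exactly this rate, since its radii $\rho_k$ form a geometric sequence.

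The same minimizer rules out the direct analogue of the infiltration lemma for clusters \cite[Lemma 30.2]{Ma}, in which one threshold works for all small balls contained in $\Omega$. This remains so if the threshold is allowed to depend on the minimizer. The balls in our example approach $\dd\Omega$, as \eqref{vol} shows they must when a single chamber fills most of the ball. Our results do not decide whether infiltration holds for groups of several chambers inside a fixed $U\Subset\Omega$, nor whether the exponent in \eqref{vol} is optimal when $n=2$.

\begin{thebibliography}{99}

\bibitem{AB} L. Ambrosio and G. Buttazzo, An optimal design problem with perimeter penalization, \emph{Calc. Var. Partial Differential Equations} \textbf{1} (1993), 55--69.

\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

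\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, \emph{Math. USSR Izv.} \textbf{7} (1973), 345--356.

\bibitem{DCL} E. De Giorgi, M. Carriero and A. Leaci, Existence theorem for a minimum problem with free discontinuity set, \emph{Arch. Rational Mech. Anal.} \textbf{108} (1989), 195--218.

\bibitem{DF} G. De Philippis and A. Figalli, A note on the dimension of the singular set in free interface problems, \emph{Differential Integral Equations} \textbf{28} (2015), 523--536.

\bibitem{EF} L. Esposito and N. Fusco, A remark on a free interface problem with volume constraint, \emph{J. Convex Anal.} \textbf{18} (2011), 417--426.

\bibitem{ELP} L. Esposito, L. Lamberti and G. Pisante, Ahlfors-regularity for minimizers of a multiphase optimal design problem, arXiv preprint, June 2025.

\bibitem{FJ} N. Fusco and V. Julin, On the regularity of critical and minimal sets of a free interface problem, \emph{Interfaces Free Bound.} \textbf{17} (2015), 117--142. Numbering as in arXiv:1309.6810.

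\bibitem{Ga} S. J. Gardiner, \emph{Harmonic Approximation}, London Math. Soc. Lecture Note Series 221, Cambridge University Press, 1995.

\bibitem{LL} L. Lamberti and A. Lemenant, Quantitative regularity properties for the optimal design problem, arXiv:2505.22365.

\bibitem{Lin} F. H. Lin, Variational problems with free interfaces, \emph{Calc. Var. Partial Differential Equations} \textbf{1} (1993), 149--168.

\bibitem{LP} A. Logunov and H. Papazov, An elliptic adaptation of ideas of Carleman and Domar from complex analysis related to Levinson's $\log\log$ theorem, arXiv:2012.07169.

\bibitem{Ma} F. Maggi, \emph{Sets of Finite Perimeter and Geometric Variational Problems}, Cambridge University Press, 2012.

\bibitem{Me} N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, \emph{Ann. Scuola Norm. Sup. Pisa} \textbf{17} (1963), 189--206.

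\end{thebibliography}
\end{document}
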